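# MINIMAX BAYES REGRESSION ON GRAPHS: THE PATH IS NOT THE HARDEST

Claude

*Autonomous unpublished manuscript*

A function is observed with noise at the $n$ vertices of a connected graph. Its prior is known only to have centered $k$th differences with a bounded expected sum of squares. On a path, the minimax Bayes risk follows Pinsker's formula. If the effective dimension tends to infinity and is $o(n)$, the largest risk over all connected graphs is shown to be asymptotically $\gamma_k$ times as large, where $1<\gamma_k<2$, $1.01<\gamma_1<1.14$ and $\gamma_k\to2$. When the errors are normal and risk is replaced by information, the path is asymptotically extremal. The main tool is a sharp inequality: for every $m$, the interval is the only compact connected metric graph of given length that minimizes the product of the first $m$ positive Laplacian eigenvalues.

*AMS subject classifications.* Primary 62G08, 62C20; secondary 34B45, 05C50.

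*Key words and phrases.* Minimax Bayes risk, Pinsker's constant, graph Laplacian, metric graphs, majorization.

## 1. Introduction.

Let $G$ be a connected simple graph with vertices $1,\dots,n$, and suppose that the data are

$$Y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The errors have mean zero and covariance $\sigma^2I_n$, and they are uncorrelated with $\mathbf f=(f_1,\dots,f_n)^t$. Let $B$ be the incidence matrix of $G$, so that $B\mathbf f$ lists the differences of $\mathbf f$ across the edges. Fix an integer $k\ge1$ and put $A=(B^tB)^{k/2}$. Following Heckman and Woodroofe (1991), we let $\Omega$ consist of the priors with finite second moments for which $E(A\mathbf f)=\mathbf 0$ and $E\|A\mathbf f\|^2\le\rho$. The minimax Bayes risk is

$$R(G)=\min_C\max_{\Omega}E\|C\mathbf Y-\mathbf f\|^2,$$

where $C$ ranges over the $n\times n$ matrices. If the errors are normal and independent of $\mathbf f$, nonlinear estimators can do no better.

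Heckman and Woodroofe solve this problem for a general matrix $A$, and they evaluate the risk for equally spaced points on a line. In the present notation, set

$$J=\left\{\frac{(k+1)(2k+1)\rho n^{2k}}{k\pi^{2k}\sigma^2}\right\}^{1/(2k+1)},\qquad R_0=\frac{k}{k+1}\sigma^2J .$$

We call $J$ the effective dimension. In asymptotic statements about graphs, $k$ is fixed and

$$J\to\infty,\qquad J/n\to0. \tag{2}$$

The path on $n$ vertices then has risk asymptotic to $R_0$. For $\rho=\rho^*(k!)^2n^{1-2k}$, which corresponds to their scaling of divided differences, $R_0$ is the expression in their Theorem 3.

Our question is how far that formula extends, as an upper bound, to other graphs. There is reason to expect that it always does. Removing an edge can only increase the risk, and the path has the smallest spectral gap among connected graphs. For total variation classes, the path is known to give the slowest rate of convergence.

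The expectation is wrong for every $k$. Under (2), $\max_GR(G)/R_0$ converges to a constant $\gamma_k>1$, which is approached by trees of maximum degree three. For first differences, however, the formula is nearly right: $1.01<\gamma_1<1.14$. The best previous eigenvalue bound known to us gives $\gamma_1\le2^{2/3}\approx1.59$. We characterize $\gamma_k$ by a variational formula but do not find its exact value.

Section 2 contains the eigenvalue inequality and shows that it cannot be extended to any positive power mean. Section 3 treats the risk and the information on a graph. Related work is described in Section 4.

## 2. Eigenvalue inequalities for a general network.

A *network* $\Gamma$ is a connected metric graph made of finitely many edges of finite positive length. Its total length is $|\Gamma|$. Let $H^1(\Gamma)$ be the space of continuous functions on $\Gamma$ that are absolutely continuous on each edge and have a square integrable derivative. The *frequencies* $0=\omega_0<\omega_1\le\omega_2\le\cdots$ are the square roots of the min-max values of $\int u'^2/\int u^2$ on $H^1(\Gamma)$. For an interval, $\omega_j=j\pi/|\Gamma|$.

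Cutting an edge at an interior point enlarges $H^1$, so it increases no frequency. By such cuts, every network can be turned into a tree of the same length.

**THEOREM 1.** *For every network and every $m\ge1$,*

$$\omega_1\omega_2\cdots\omega_m\ \ge\ m!\,(\pi/|\Gamma|)^m. \tag{3}$$

*The inequality is strict unless $\Gamma$ is an interval.*

The proof uses the following property of rank one perturbations.

**LEMMA 1.** *Let $\Delta$ be a compact diagonal operator on $\ell^2$ with entries $\delta_i>0$. Let $P_m(\mathbf v)$ be the product of the $m$ largest eigenvalues of $\Delta+\mathbf v\mathbf v^t$. If $\mathbf v,\mathbf w\in\ell^2$ and $|v_i|\le|w_i|$ for all $i$, then $P_m(\mathbf v)\le P_m(\mathbf w)$.*

PROOF. Changing the sign of a coordinate of $\mathbf v$ conjugates the operator by an isometry. Hence $P_m$ depends only on the numbers $z_i=v_i^2$. Eigenvalues are continuous in the operator norm. After truncating and perturbing, we may therefore assume that the dimension is finite and at least $m$, that the $\delta_i$ are distinct and that the $z_i$ are positive. It suffices to show that $\partial P_m/\partial z_i\ge0$.

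The eigenvalues $\kappa_1>\kappa_2>\cdots$ are now the roots of $\sum_l z_l/(\kappa-\delta_l)=1$. Implicit differentiation gives

$$\frac{\partial\kappa_j}{\partial z_i}=\frac{(\kappa_j-\delta_i)^{-1}}{\sum_lz_l(\kappa_j-\delta_l)^{-2}},$$

which has the sign of $\kappa_j-\delta_i$. If $\kappa_m>\delta_i$, every factor of $P_m$ has a positive derivative. If $\kappa_m<\delta_i$, every $\kappa_j$ with $j>m$ has a negative derivative. But the product of all the eigenvalues is

$$\Big(\prod_l\delta_l\Big)\Big(1+\sum_lz_l/\delta_l\Big),$$

which increases with $z_i$. So $P_m$ increases in this case too. □

PROOF OF THEOREM 1. Suppose first that $\Gamma$ is formed from two networks $\Gamma_1$ and $\Gamma_2$ by identifying $x\in\Gamma_1$ with $y\in\Gamma_2$. Give $H^1(\Gamma)$ modulo constants the squared norm $\int u'^2$. This space is the orthogonal sum of the corresponding spaces for $\Gamma_1$ and $\Gamma_2$. On it, the quadratic form $\int_\Gamma(u-\bar u)^2$ has eigenvalues $\omega_j^{-2}$, $j\ge1$, where $\bar u$ is the mean of $u$.

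Let $\bar u_1$ and $\bar u_2$ be the means over the two parts, and let $\mu=|\Gamma_1||\Gamma_2|/|\Gamma|$. Then

$$\int_\Gamma(u-\bar u)^2=\int_{\Gamma_1}(u-\bar u_1)^2+\int_{\Gamma_2}(u-\bar u_2)^2+\mu(\bar u_1-\bar u_2)^2 .$$

Since $u(x)=u(y)$,

$$\bar u_1-\bar u_2=\{u(y)-\bar u_2\}-\{u(x)-\bar u_1\}.$$

Let $g_i$ and $h_i$, $i\ge1$, be the nonconstant $L^2$-orthonormal eigenfunctions of $\Gamma_1$ and $\Gamma_2$, with frequencies $\alpha_i$ and $\beta_i$. In the orthonormal basis formed by the $g_i/\alpha_i$ and the $h_i/\beta_i$, the form has matrix $\Delta+\mathbf v\mathbf v^t$, where

$$\Delta=\operatorname{diag}\big(\alpha_i^{-2};\ \beta_i^{-2}\big),\qquad \mathbf v=\sqrt\mu\,\big(-g_i(x)/\alpha_i;\ h_i(y)/\beta_i\big). \tag{4}$$

Here $\mathbf v\in\ell^2$, because point evaluation is bounded on mean zero functions in this norm.

Now let $\Gamma_2=[0,\ell]$. Then $h_i(y)=(2/\ell)^{1/2}\cos(i\pi y/\ell)$, so $|h_i(y)|\le h_i(0)$ for all $i$ at once. By Lemma 1, moving the point of attachment from $y$ to $0$ does not increase $\omega_1\cdots\omega_m$.

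A tree that is not an interval has a vertex of degree at least three from which two unbranched segments lead to leaves. Take the union of these segments as $\Gamma_2$ and the rest of the tree as $\Gamma_1$. The move just described preserves the length and removes one leaf. Repeating it leads to an interval. This proves (3) for trees, and cutting extends it to all networks.

For strictness, consider the last move, from a tree with three leaves to an interval. Both $\Gamma_1$ and $\Gamma_2$ are then intervals. Let $\mathbf v$ and $\mathbf w$ be the vectors (4) before and after the move. The eigenvalues $\kappa_j=(|\Gamma|/j\pi)^2$ of $\Delta+\mathbf w\mathbf w^t$ are simple; denote the unit eigenvectors by $\mathbf e_j$.

Since $0<y<\ell$, infinitely many coordinates belonging to $\Gamma_2$ satisfy $|v_i|<w_i$. Choose one with $\delta_i<\kappa_m$. The eigenvector equation and first order perturbation theory give

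$$\frac{\partial\kappa_j}{\partial w_i}=\frac{2w_i(\mathbf w^t\mathbf e_j)^2}{\kappa_j-\delta_i}\ge0,\qquad j\le m.$$

Both parts are shorter than $\Gamma$, so $\kappa_1$ exceeds every entry of $\Delta$, and hence $\mathbf w^t\mathbf e_1\ne0$. A small decrease of $w_i$ therefore strictly decreases $P_m$. Lemma 1 now yields $P_m(\mathbf v)<P_m(\mathbf w)$.

Cutting preserves vertices of degree at least three, so (3) is strict whenever $\Gamma$ has such a vertex. The only other networks are intervals and circles. For a circle, $\omega_j=2\pi\lceil j/2\rceil/|\Gamma|$, and (3) is again strict. □

**COROLLARY 1.** *Let $F\ge0$ be nonincreasing on $(0,\infty)$, with $F(e^{-t})$ convex in $t$. Then, for every network and every $m\le\infty$,*

$$\sum_{j=1}^mF(\omega_j)\le\sum_{j=1}^mF(j\pi/|\Gamma|)\le\frac{|\Gamma|}{\pi}\int_0^\infty F .$$

PROOF. If two nonincreasing sequences satisfy $\sum_1^rx_j\le\sum_1^ry_j$ for all $r\le m$, then $\sum_1^mg(x_j)\le\sum_1^mg(y_j)$ for every nondecreasing convex $g$ [Marshall, Olkin and Arnold (2011), 4.B.2]. Apply this to $x_j=-\log\omega_j$ and $y_j=-\log(j\pi/|\Gamma|)$. The second inequality holds because $F$ is nonincreasing. □

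A nonconstant $F$ as in Corollary 1 is unbounded near zero. The functions that arise from squared error are bounded, since one coordinate contributes at most $\sigma^2$ to the risk. We show next that for bounded functions the conclusion fails.

Let $\mathscr F$ be the class of nonincreasing, absolutely continuous functions on $[0,\infty)$ that are positive at $0$ and vanish on $[1,\infty)$. For $F\in\mathscr F$, define

$$c(F)=\sup_\Gamma\frac{\pi\sum_{j\ge1}F(\omega_j)}{|\Gamma|\int_0^1F}.$$

Examples are easier to describe with a root. For a metric tree $T$ with a marked point, let $\nu_1\le\nu_2\le\cdots$ be the frequencies obtained when functions are required to vanish there. Then

$$c(F)=\sup_{T\text{ rooted}}\frac{\pi\sum_{j\ge1}F(\nu_j)}{|T|\int_0^1F}. \tag{5}$$

To see this, note that any network may be cut to a tree, and that one linear constraint gives $\nu_j\le\omega_j$. Conversely, join $N$ copies of $T$ at their roots to form $T_N$. The min-max principle gives $\omega_{j-1}(T_N)\le\nu_{\lceil j/N\rceil}$. Thus $\sum_{j\ge1}F(\omega_j(T_N))\ge N\sum_jF(\nu_j)-F(0)$, and we let $N\to\infty$.

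**THEOREM 2.** *For every $F\in\mathscr F$, $c(F)>1$.*

PROOF. Let $T$ have a stem of length $1$, with the root at one end and two arms of length $\ell$ at the other. For $0\le x\le1$, put $\theta(x)=\arctan(2\tan x)$. An eigenfunction of frequency $x$ that is odd in the arms exists when $\cos\ell x=0$. An even one exists when $2\sin\ell x\sin x=\cos\ell x\cos x$, that is, when $\cos(\ell x+\theta(x))=0$. Counting these frequencies gives

$$\sum_jF(\nu_j)=\int_0^1|F'(x)|\left\{\Big\lfloor\frac{\ell x}{\pi}+\frac12\Big\rfloor+\Big\lfloor\frac{\ell x+\theta(x)}{\pi}+\frac12\Big\rfloor\right\}dx .$$

The function $\zeta(y)=\lfloor y+\frac12\rfloor-y$ is bounded and has a bounded primitive. For smooth $g$, integration by parts shows that $\int_0^1 g(x)\zeta(\ell x/\pi)\,dx$ and $\int_0^1 g(x)\zeta((\ell x+\theta(x))/\pi)\,dx$ are $O(1/\ell)$. By approximation, both tend to zero for every integrable $g$. Hence, as $\ell\to\infty$,

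$$\sum_jF(\nu_j)-\frac{2\ell+1}{\pi}\int_0^1F\ \longrightarrow\ \frac1\pi\int_0^1|F'(x)|\{\theta(x)-x\}\,dx>0 .$$

Since $|T|=2\ell+1$, the theorem follows from (5). □

REMARK. The interval minimizes the $p$th power mean of $\omega_1,\dots,\omega_m$ for every $m$ if and only if $p\le0$. Sufficiency is contained in Theorem 1 and Corollary 1. If the property held for some $p>0$, the identity $\sum_{j\ge1}(1-\omega_j^p)_+=\max_{m\ge0}\sum_1^m(1-\omega_j^p)$ would give $c(F)\le1$ for $F(x)=(1-x^p)_+$. This contradicts Theorem 2.

## 3. Minimax risk on a connected graph.

Let $0=d_0<d_1\le\cdots\le d_{n-1}$ be the square roots of the eigenvalues of $B^tB$. Define

$$\phi_k(x)=(1-x^k)_+^2,\qquad \Phi_k=\int_0^1\phi_k=\frac{2k^2}{(k+1)(2k+1)} .$$

Let $\mathscr S$ be the set of nonnegative $(s_1,\dots,s_{n-1})$ with $\sum d_j^{2k}s_j\le\rho$. Sums over $j$ begin at $j=1$.

Theorem 1 of Heckman and Woodroofe (1991) states that $R(G)=\sigma^2+\sigma^2\sum s_j/(s_j+\sigma^2)$. Here $s_j=\sigma^2\{(a/d_j)^k-1\}_+$, and $a$ is determined by $\sum d_j^{2k}s_j=\rho$. For any $a>0$, this $s_j$ maximizes $\sigma^2s/(s+\sigma^2)-(d_j/a)^{2k}s$ over $s\ge0$, and the maximum is $\sigma^2\phi_k(d_j/a)$. Therefore

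$$R(G)-\sigma^2=\max_{\mathscr S}\sum_j\frac{\sigma^2s_j}{s_j+\sigma^2}=\min_{a>0}\Big\{\rho a^{-2k}+\sigma^2\sum_j\phi_k(d_j/a)\Big\}. \tag{6}$$

With normal errors, $R(G)$ is a limit of Bayes risks for normal priors in $\Omega$. It is then a lower bound for the maximum risk of every estimator.

For the path, $d_j=2\sin(j\pi/2n)$. Take $a=\pi J/n$ in the minimum in (6), and $s_j=(1-o(1))\sigma^2\{(J/j)^k-1\}_+$ in the maximum. Riemann sums then show that the risk of the path is asymptotic to $R_0$ under (2). We shall also use the elementary identity

$$\min_{b>0}\big\{\rho b^{-2k}+c\,\sigma^2nb\,\Phi_k/\pi\big\}=c^{2k/(2k+1)}R_0,\qquad c>0, \tag{7}$$

in which the minimum is attained at $b=c^{-1/(2k+1)}\pi J/n$.

**LEMMA 2.** *For each connected graph on $n$ vertices, there is a metric tree of length $n$ such that $d_j\ge\omega_j/(1+\omega_j)$ for $1\le j<n$. Consequently, if $F$ is nonincreasing and vanishes on $[1,\infty)$, and $a=b/(1+b)$ with $b>0$, then*

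$$\sum_jF(d_j/a)\le\sum_jF(\omega_j/b). \tag{8}$$

PROOF. Choose a rooted spanning tree and give its edges unit length. Assign to each vertex the edge leading to its parent, and assign to the root a new pendant edge of unit length.

Given $\mathbf f$, let $u$ be its linear interpolant, constant on the new edge. Let $\tilde u$ equal $f_i$ on the edge assigned to $i$. Then $\|\tilde u\|=\|\mathbf f\|$ and $\|u-\tilde u\|\le\|u'\|\le\|B\mathbf f\|$. On the span of the eigenvectors for $d_0,\dots,d_j$, it follows that $\|u'\|\le d_j\|\mathbf f\|$ and $\|u\|\ge(1-d_j)\|\mathbf f\|$.

If $d_j<1$, the min-max principle gives $\omega_j\le d_j/(1-d_j)$, which is the first assertion. If $d_j\ge1$, that assertion is trivial. Finally, $d_j<a$ implies $\omega_j<b$, and then $d_j/a\ge\omega_j/b$. This proves (8). □

REMARK. Lemma 2 and Corollary 1, with $F(x)=\log(1+1/x)$, give a version of Theorem 1 for all connected graphs:

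$$d_1\cdots d_m\ge\prod_{j=1}^m\frac{j\pi}{n+j\pi},\qquad m<n .$$

**THEOREM 3.** *Let $c_k=c(\phi_k)$ and $\gamma_k=c_k^{2k/(2k+1)}$. For every connected graph on $n\ge2$ vertices and every $\rho>0$,*

$$R(G)\le\sigma^2+(1+\pi J/n)^{2k}\gamma_kR_0 . \tag{9}$$

*Under (2), $\max_GR(G)\sim\gamma_kR_0$. This remains true when the maximum is restricted to trees of maximum degree at most three.*

PROOF. The constant $c_k$ is finite by Corollary 1, since $\phi_k(x)\le k\log_+(1/x)$. Stretching a network by the factor $b$ divides its frequencies by $b$. For $F=\phi_k$, the right side of (8) is thus at most $c_knb\Phi_k/\pi$. By (6),

$$R(G)-\sigma^2\le(1+b)^{2k}\big\{\rho b^{-2k}+c_k\sigma^2nb\Phi_k/\pi\big\}.$$

Choose $b$ as in (7). Since $c_k\ge1$, we have $b\le\pi J/n$, and (9) follows.

For the lower bound, fix a rooted tree $T$ with $M\ge1$ frequencies below $1$. Put

$$S=\sum_{j\le M}(1-\nu_j^k)^2,\qquad q=\sum_{j\le M}\nu_j^k(1-\nu_j^k),$$

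and define $b$ by $\sigma^2nb^{2k+1}q/|T|=\rho$. Then $b$ is a constant multiple of $J/n$, so $b\to0$ and $nb\to\infty$.

Replace each edge of $T$, of length $\ell$ say, by a path with $\lceil\ell/b\rceil$ edges. Replace the root and each branch vertex by a path of bounded length. Do this so that all degrees are at most three and the path replacing the root has a free end. The resulting graph has $|T|/b+O(1)$ vertices.

Let $u$ lie in the span of the first $M$ rooted eigenfunctions. Sample it at equally spaced points on each edge, and keep it constant on the inserted paths. The sum of its squares is $(1+o(1))b^{-1}\int u^2$. The sum of its squared differences is $(1+o(1))b\int u'^2$. Both estimates are uniform on this finite-dimensional space.

Take as many copies of the graph as $n$ vertices allow, namely $N\sim nb/|T|$. Link their free ends in a path, and extend that path by the unused vertices. This gives a tree $G$ on $n$ vertices with degrees at most three. The sampled functions vanish on the linking path, so the min-max principle yields

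$$d_{i-1}\le(1+o(1))\,b\,\nu_{\lceil i/N\rceil},\qquad 1\le i\le NM .$$

Fix $0<\eta<1$. Set $s_{i-1}=(1-\eta)\sigma^2(\nu_{\lceil i/N\rceil}^{-k}-1)$ for $2\le i\le NM$, and set the other $s_j$ equal to zero. For large $n$,

$$\sum_jd_j^{2k}s_j\le(1-\eta+o(1))\sigma^2Nb^{2k}q\le\rho .$$

Apply (6), and use the concavity of $s/(s+\sigma^2)$. The separate term $\sigma^2$ in (6) covers the omitted index $i=1$, so

$$R(G)\ge(1-\eta)\sigma^2N\sum_{j\le M}(1-\nu_j^k)=(1-\eta)\sigma^2N(q+S).$$

By the choice of $b$ and by (7),

$$\sigma^2N(q+S)\sim\rho b^{-2k}+\frac{\sigma^2nbS}{|T|}\ge\Big(\frac{\pi S}{|T|\Phi_k}\Big)^{2k/(2k+1)}R_0 .$$

Let $\eta\to0$, take the supremum over $T$ and use (5). □

**THEOREM 4.** *For every $k$, $1<c_k\le2$. For first differences,*

$$1.02<c_1<1.211,\qquad\text{and hence}\qquad 1.01<\gamma_1<1.14 .$$

*For $k\ge2$,*

$$r_k\le c_k\le\frac e2\,r_k,\qquad\text{where}\quad r_k=\frac{4(k+1)}{(2k+1)^{1+1/k}} .$$

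*In particular, $\gamma_k\to2$ as $k\to\infty$.*

PROOF. Theorem 2 gives $c_k>1$. Friedlander (2005) proves that every network satisfies $\omega_j\ge(j+1)\pi/(2|\Gamma|)$ for $j\ge1$. Comparing the sum with an integral gives $c_k\le2$.

Let $x_k=(2k+1)^{-1/k}$. An interval of length $\pi/(2x_k)$, rooted at one end, has $\nu_1=x_k$. By (5),

$$c_k\ge2x_k\phi_k(x_k)/\Phi_k=r_k .$$

Since $r_k\to2$, we obtain $\gamma_k\to2$.

For the other upper bounds, regard $\phi_k$ as a function of $t=-\log x$. It is convex for $t\le(\log2)/k$ and concave thereafter. The point $x_k$ lies in the concave part, and the tangent there is

$$L_k(x)=\phi_k(x_k)\log(ex_k/x).$$

Thus $\phi_k\le L_k$ on the concave part. If $k\ge2$, then $ex_k\ge1$, so $L_k(1)\ge0=\phi_k(1)$. Convexity extends the inequality to all of $(0,1]$. Corollary 1, applied to $(L_k)_+$, gives $c_k\le ex_k\phi_k(x_k)/\Phi_k=er_k/2$.

If $k=1$, then $L_1(x)=\frac49\log(e/(3x))$, and $L_1(0.87)>0.018>\phi_1(0.87)$. Hence $\phi_1\le L_1$ on $(0,0.87]$. The function $F=\max(\phi_1,L_1)$ is linear in $t$ for $x\le0.87$ and convex in $t$ for $x\ge\frac12$. These ranges overlap, so Corollary 1 applies to $F$, and

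$$c_1\le3\int_0^1F\le3\Big\{\frac{4e}{27}+\frac{(0.13)^3}{3}\Big\}<1.211 .$$

It remains to give an example for $k=1$. Let the root of $T$ be one end of an edge of length $1$. At the other end attach three edges of length $1$, and at the far end of each of these attach two edges of length $7$. Then $|T|=46$.

Write $H_r(\theta)$ for the continuous increasing branch of $\arctan(r\tan\theta)$ that vanishes at $0$. Put

$$\Theta_0(x)=7x,\qquad\Theta_1(x)=x+H_2(\Theta_0(x)),\qquad\Theta_2(x)=x+H_3(\Theta_1(x)).$$

Follow a solution of $u''=-x^2u$ from a leaf toward the root, and define its phase by $\tan\theta=-u'/(xu)$. The phase starts at zero and grows at rate $x$. Where $r$ identical branches meet, it changes from $\theta$ to $H_r(\theta)$.

Every solution of $\Theta_i(x)=(j-\frac12)\pi$ is therefore a rooted frequency. For $i=0$ there are three eigenfunctions, each odd in one pair of long edges. For $i=1$ there are two, given by contrasts among the three subtrees. For $i=2$ there is one symmetric eigenfunction. The three families are orthogonal.

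Each $\Theta_i$ is increasing. Comparison with $\pi/2<1.571$, $3\pi/2<4.713$ and $5\pi/2<7.854$ thus verifies the following upper bounds for the frequencies.

| $i$ | Multiplicity | Upper bounds $x$ | $\Theta_i(x)$, rounded down |
|---|---|---|---|
| 0 | 3 | 0.225, 0.674 | 1.575, 4.718 |
| 1 | 2 | 0.176, 0.548, 0.948 | 1.572, 4.719, 7.865 |
| 2 | 1 | 0.116, 0.459, 0.854 | 1.574, 4.718, 7.870 |

These bounds give $\sum_j\phi_1(\nu_j)>4.988$. By (5), $c_1>3\pi(4.988)/46>1.02$. □

For a different measure of difficulty, Theorem 1 gives the exact constant. Suppose that the errors are normal and independent of $\mathbf f$. Let $\mathscr I(G)$ be the supremum, over $\Omega$, of the mutual information between $\mathbf f$ and the centered data $(Y_i-\bar Y)_{i\le n}$. Centering is needed because $\Omega$ leaves the average of $\mathbf f$ unrestricted.

**THEOREM 5.** *Let $\mathscr I_0=kJ(2k+2)^{-1/(2k+1)}$. With normal errors, every connected graph on $n\ge2$ vertices satisfies*

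$$\mathscr I(G)\le(1+\pi J/n)^{2k}\mathscr I_0 .$$

*Under (2), the information for the path is asymptotic to $\mathscr I_0$.*

PROOF. In the eigenbasis of $B^tB$, the centered data form parallel Gaussian channels. For inputs with variances $s_j$, the information is at most $\frac12\sum\log(1+s_j/\sigma^2)$, with equality for independent normal inputs [Cover and Thomas (2006), Section 9.4]. So $\mathscr I(G)$ is the maximum of this sum over $\mathscr S$.

Let

$$\psi(x)=\max_{s\ge0}\{\log(1+s)-x^{2k}s\}.$$

Then $\psi(x)=x^{2k}-1-2k\log x$ for $x\le1$, and $\psi(x)=0$ otherwise. Thus $\psi(e^{-t})$ is convex, and $\int_0^1\psi=(2k+2)\Phi_k$. With $a=b/(1+b)$, inequality (8) and Corollary 1 give

$$2\sigma^2\mathscr I(G)\le\rho a^{-2k}+\sigma^2\sum_j\psi(d_j/a)\le(1+b)^{2k}\big\{\rho b^{-2k}+(2k+2)\sigma^2nb\Phi_k/\pi\big\}.$$

The upper bound follows from (7) with $c=2k+2$.

For the path, put $K=\mathscr I_0/k$ and $s_j=\sigma^2\{(K/j)^{2k}-1\}_+$. Since $d_j\le j\pi/n$,

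$$\sum_jd_j^{2k}s_j\le\sigma^2(\pi/n)^{2k}\int_0^K(K^{2k}-x^{2k})\,dx=\rho .$$

The corresponding information is $k\sum_{j\le K}\log(K/j)\sim kK=\mathscr I_0$. □

## 4. Comments.

The constant in $R_0$ goes back to Pinsker (1980), and in regression to Nussbaum (1985) and Speckman (1985). On graphs, Sadhanala, Wang and Tibshirani (2016) find minimax rates for Sobolev classes on grids. Kirichenko and van Zanten (2018) use Pinsker's method under a growth condition on the Laplacian eigenvalues. Padilla, Sharpnack, Scott and Tibshirani (2018) show that the rate of the path is attainable over total variation classes on every connected graph. These papers on graphs concern rates. Theorems 3 and 4 concern the constant and assume nothing about the graph beyond connectedness.

The case $m=1$ of Theorem 1 is the inequality of Nicaise (1987), whose discrete counterpart is due to Fiedler (1973). The closest result for larger $m$ is that of Friedlander (2005), quoted above. His bound is sharp for each single frequency, but the extremal star changes with the index. Multiplying his bounds gives only $(m+1)2^{-m}$ times the right side of (3). The bound $c_k\le2$ is a direct consequence of his theorem, and the example giving $r_k$ is a leg of his star. We have not found Theorem 1, for general $m$, in the literature.

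The move that replaces two pendant segments by one is not new. Mohar (2007) uses it to show that the path maximizes the coefficients of the Laplacian characteristic polynomial of a tree in absolute value; see also Zhou and Gutman (2008) and Csikvári (2013). In our terms, that result compares the sums of $\log(1+t/d_j^2)$, $t>0$. Berkolaiko, Kennedy, Kurasov and Mugnolo (2019) study the effect of the same move on the spectral gap of a network. The equation for the eigenvalues in Lemma 1 is also classical [Golub (1973)]. What is added here is that the move cannot increase any initial product of frequencies.

The correction in Lemma 2 cannot simply be dropped in favor of an exact comparison with the discrete path. For the star on $n\ge4$ vertices, $d_1\cdots d_{n-2}=1$, whereas for the path this product exceeds $\sqrt n/2$.

Finally, the gap in Theorem 4 remains. Its upper bounds replace $\phi_k$ by a majorant, and its lower bounds use small trees. We do not know whether the supremum in (5) is attained by a finite tree.
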